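# A short convergence proof for viscosity approximation methods in fixed-point problems and split common fixed-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Thong's strong convergence theorem for the viscosity method for a solvable split common fixed-point problem in Hilbert spaces. The hypotheses are unchanged: one operator is strongly quasi-nonexpansive, the other is demicontractive, both satisfy the demiclosedness condition, and the parameters have their original ranges. Weak compactness is used once, to prove an inequality that holds on the whole space and does not involve the iteration. Convergence then follows by expanding one square. The proof needs no preliminary bound on the iterates, no subsequence of the iterates, no division into cases, and no auxiliary lemma on real sequences.

**Mathematics Subject Classification.** 47H09, 47H10, 47J25, 65J15.

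**Keywords.** Viscosity approximation, Split common fixed-point problem, Strongly quasi-nonexpansive operator, Demicontractive operator, Split null point problem.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and consider operators $U:H_1\to H_1$ and $T:H_2\to H_2$. The split common fixed-point problem (SCFP) asks for a point of

$$\Gamma:=\{x\in Fix(U): Ax\in Fix(T)\}.$$

When $U$ and $T$ are metric projections, this is the split feasibility problem, to which Byrne's CQ algorithm [5] applies. Censor and Segal [6] treated directed operators, and Moudafi [12] proved weak convergence for demicontractive operators.

Strong convergence can be obtained by the viscosity method [11], which averages each step with a contraction $f$; see Maingé [10] and Aoyama and Kohsaka [1] for quasi-nonexpansive operators. Thong [15] studied the scheme

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)U(I+\gamma A^*(T-I)A)x_n, \tag{1.1}$$

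where

$$\alpha_n\in(0,1),\qquad \lim_{n\to\infty}\alpha_n=0,\qquad \sum_{n=0}^\infty\alpha_n=\infty. \tag{1.2}$$

Suppose that $\Gamma\ne\emptyset$, $U$ is strongly quasi-nonexpansive, $T$ is $\mu$-demicontractive, $I-U$ and $I-T$ are demiclosed at zero, and $0<\gamma<(1-\mu)/\|A^*A\|$. The main result [15, Theorem 3.4] states that (1.1) then converges strongly to the point $q=P_\Gamma f(q)$. It is deduced there, through lemmas on compositions, from a theorem for a single operator [15, Theorem 3.1]. That theorem is proved in two cases, using the sequence lemmas of Maingé [9] and Xu [16].

The two cases can be moved into a lemma on real sequences, as was done by Saejung and Yotkaew [13]. The shortest complete proof that we know is a specialization of the more general analysis of Sulaver [14, Lemmas 2.1, 2.2 and Theorem 4.1], which avoids both Maingé's lemma and the composition lemmas. It has four stages:

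1. The iterates are bounded by induction.
2. A recursion for $\|x_n-q\|^2$ is derived.
3. A scalar lemma reduces convergence to a statement about subsequences whose residuals are $O(\alpha_n)$.
4. Along such subsequences, consecutive iterates are shown to have the same weak limits, and an upper limit is evaluated by weak compactness.

In this paper, we keep the second stage and replace the other three by inequality (3.2) below. Its proof is a few lines of weak compactness in which neither $x_n$ nor $\alpha_n$ appears. Once (3.2) is inserted, the recursion can be iterated directly. This gives Thong's two theorems at full strength, as Corollary 3.2 and Theorem 3.4. The complete proof of the latter consists of Lemmas 2.1 and 2.3, Theorem 3.1, and the verification under Theorem 3.4.

Several ingredients come from earlier work. The estimate (3.6) is standard [12, 15], and descent inequalities with a general residual are used in [2, 14]. The proof of (3.2) follows the usual proof by contradiction of Ehrling's inequality [7]. Related $\varepsilon$–$\delta$ statements, for approximate fixed points of nonexpansive maps on bounded sets, occur in proof mining [8]. The closing product estimate is the elementary step behind Xu's lemma [16]. Our contribution is the use of the global inequality (3.2), which makes any separate study of the iterates unnecessary.

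## 2. Preliminaries

Throughout, $H$, $H_1$ and $H_2$ are real Hilbert spaces. We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. We use the following textbook facts [4]:

- Every bounded sequence has a weakly convergent subsequence.
- Bounded linear operators preserve weak convergence.
- The metric projection $P_F$ onto a nonempty closed convex set $F$ is nonexpansive, and $\langle x-P_Fx,z-P_Fx\rangle\le0$ for all $x\in H$ and $z\in F$.

**Lemma 2.1** *Let $F\subset H$ be nonempty, closed and convex, and let $f:H\to H$ be a contraction. There is a unique $q$ with $q=P_Ff(q)$, and*

$$\langle f(q)-q,z-q\rangle\le0\quad\forall z\in F. \tag{2.1}$$

*Proof* Apply Banach's contraction principle to $P_F\circ f$, and then the projection inequality with $x=f(q)$. □

**Definition 2.2** Let $S:H\to H$ have a nonempty fixed-point set $Fix(S)$.

- $S$ is *$\alpha$-strongly quasi-nonexpansive*, where $\alpha>0$, if
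$$\|Sx-z\|^2\le\|x-z\|^2-\alpha\|Sx-x\|^2\quad\forall x\in H,\ z\in Fix(S).$$
- $S$ is *$\beta$-demicontractive*, where $0\le\beta<1$, if the same inequality holds with $+\beta$ in place of $-\alpha$. After expanding the square, this reads
$$2\langle x-z,Sx-x\rangle\le(\beta-1)\|Sx-x\|^2\quad\forall x\in H,\ z\in Fix(S). \tag{2.2}$$
- $I-S$ is *demiclosed at zero* if $u_j\rightharpoonup p$ and $Su_j-u_j\to0$ imply $Sp=p$.

A strongly quasi-nonexpansive operator is in particular $0$-demicontractive. The next lemma is known, and we prove it by the half-space argument of Bauschke and Combettes [3].

**Lemma 2.3** *If $S$ is demicontractive, then $Fix(S)$ is closed and convex.*

*Proof* For fixed $x$, the points $z\in H$ satisfying the inequality in (2.2) form a closed convex set containing $Fix(S)$. A point $z$ that lies in all these sets is fixed by $S$, as the choice $x=z$ shows. Hence $Fix(S)$ is their intersection. □

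## 3. Main results

We state the first theorem with a general residual $r$, so that one proof serves both the fixed-point problem and the SCFP.

**Theorem 3.1** *Let $F\subset H$ be nonempty, closed and convex. Suppose that $W:H\to H$ and $r:H\to[0,\infty)$ satisfy the following conditions:*

*(a) $\|Wx-z\|^2\le\|x-z\|^2-r(x)$ for all $x\in H$ and $z\in F$;*

*(b) if $r(u_j)\to0$ and $Wu_j\rightharpoonup p$, then $p\in F$.*

*Let $f:H\to H$ be a contraction with constant $\rho\in(0,1)$, and let $\{\alpha_n\}$ satisfy (1.2). Then, for every $x_0\in H$, the sequence*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Wx_n \tag{3.1}$$

*converges strongly to the point $q=P_Ff(q)$.*

*Proof* Put $v:=f(q)-q$ and $\kappa:=(1-\rho^2)/2$, and fix $\varepsilon>0$. We claim that there is $K>0$ such that

$$2\langle v,Wx-q\rangle\le\kappa\varepsilon+\kappa\|x-q\|^2+Kr(x)\quad\forall x\in H. \tag{3.2}$$

Otherwise, for each integer $j\ge1$ there is $u_j\in H$ with

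$$\kappa\varepsilon+\kappa\|u_j-q\|^2+j\,r(u_j)<2\langle v,Wu_j-q\rangle\le2\|v\|\,\|u_j-q\|,$$

where the last inequality uses (a). Comparing the two ends gives $\|u_j-q\|\le2\|v\|/\kappa$, and then $r(u_j)\to0$. By (a), $\{Wu_j\}$ is bounded, so a subsequence converges weakly to some $p$, and $p\in F$ by (b). In the limit, $\kappa\varepsilon\le2\langle v,p-q\rangle$. This contradicts (2.1) and proves (3.2).

Now put $a_n:=\|x_n-q\|^2$ and $s_n:=\alpha_n/(1-\alpha_n)$, so that

$$x_{n+1}-q=\alpha_n\big(f(x_n)-f(q)\big)+(1-\alpha_n)(Wx_n-q+s_nv).$$

Since $s_n\to0$, there is $N$ such that $Ks_n\le1$ and $s_n\|v\|^2\le\kappa\varepsilon$ for all $n\ge N$. For these $n$, we use in turn the convexity of $\|\cdot\|^2$, condition (a), inequality (3.2) and the choice of $N$:

$$\begin{aligned}
a_{n+1}&\le\alpha_n\rho^2a_n+(1-\alpha_n)\|Wx_n-q+s_nv\|^2\\
&\le(1-2\kappa\alpha_n)a_n-(1-\alpha_n)r(x_n)+2\alpha_n\langle v,Wx_n-q\rangle+\alpha_ns_n\|v\|^2\\
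&\le(1-\kappa\alpha_n)a_n-(1-\alpha_n)(1-Ks_n)r(x_n)+\alpha_n\big(\kappa\varepsilon+s_n\|v\|^2\big)\\
&\le(1-\kappa\alpha_n)a_n+2\kappa\alpha_n\varepsilon.
\end{aligned}$$

That is, $a_{n+1}-2\varepsilon\le(1-\kappa\alpha_n)(a_n-2\varepsilon)$. Therefore

$$a_n\le2\varepsilon+a_N\prod_{i=N}^{n-1}(1-\kappa\alpha_i)\quad\forall n\ge N. \tag{3.3}$$

The product tends to zero because $\sum\alpha_i=\infty$. Since $\varepsilon>0$ was arbitrary, $x_n\to q$. □

The term $\kappa\|x-q\|^2$ in (3.2) is what removes the need to bound the iterates. It confines any violation of (3.2) to a ball, and it costs only half of the decrease $2\kappa\alpha_na_n$ supplied by the contraction.

**Corollary 3.2** [15, Theorem 3.1] *Let $U:H\to H$ be $\alpha$-strongly quasi-nonexpansive, with $I-U$ demiclosed at zero. Let $f:H\to H$ be a contraction, and let $\{\alpha_n\}$ satisfy (1.2). Then, for every $x_0\in H$, the sequence*

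$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Ux_n \tag{3.4}$$

*converges strongly to the point $q=P_{Fix(U)}f(q)$.*

*Proof* Apply Theorem 3.1 with $W=U$, $r(x)=\alpha\|Ux-x\|^2$ and $F=Fix(U)$, which is closed and convex by Lemma 2.3. Condition (a) holds by definition. If $r(u_j)\to0$ and $Uu_j\rightharpoonup p$, then $u_j\rightharpoonup p$, and demiclosedness gives (b). □

For an operator $U$, we write $U_\lambda:=(1-\lambda)I+\lambda U$.

**Corollary 3.3** [15, Corollary 3.2] *Corollary 3.2 also holds for a $\beta$-demicontractive $U$ with $I-U$ demiclosed at zero, provided that $U$ is replaced in (3.4) by $U_\lambda$, where $0<\lambda<1-\beta$.*

*Proof* By (2.2), for $z\in Fix(U)$,

$$\|U_\lambda x-z\|^2\le\|x-z\|^2-\lambda(1-\beta-\lambda)\|Ux-x\|^2.$$

Since $I-U_\lambda=\lambda(I-U)$, the operator $U_\lambda$ has the same fixed points as $U$ and is strongly quasi-nonexpansive, and $I-U_\lambda$ is demiclosed at zero. Apply Corollary 3.2 to $U_\lambda$. □

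We now come to the main theorem on the SCFP.

**Theorem 3.4** [15, Theorem 3.4] *Let $U:H_1\to H_1$ be $\alpha$-strongly quasi-nonexpansive and $T:H_2\to H_2$ be $\mu$-demicontractive, with $I-U$ and $I-T$ demiclosed at zero. Let $A:H_1\to H_2$ be bounded and linear, put $L=\|A^*A\|$, and let $f:H_1\to H_1$ be a contraction. Assume that $\Gamma\neq\emptyset$ and that*

*(i) $\gamma>0$ and $\gamma L<1-\mu$;*

*(ii) $\{\alpha_n\}$ satisfies (1.2).*

*Then, for every $x_0\in H_1$, the sequence*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)U(I+\gamma A^*(T-I)A)x_n \tag{3.5}$$

*converges strongly to the point $q=P_\Gamma f(q)$.*

*Proof* The set $\Gamma=Fix(U)\cap A^{-1}(Fix(T))$ is closed and convex by Lemma 2.3. Put

$$E:=(T-I)A,\qquad V:=I+\gamma A^*E,\qquad c:=\gamma(1-\mu-\gamma L)>0.$$

We check the conditions of Theorem 3.1 for

$$F=\Gamma,\qquad W=UV,\qquad r(x)=c\|Ex\|^2+\alpha\|UVx-Vx\|^2.$$

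Let $z\in\Gamma$. By (2.2) for $T$ and the equality $\|A^*\|^2=L$,

$$\begin{aligned}
\|Vx-z\|^2&=\|x-z\|^2+2\gamma\langle Ax-Az,Ex\rangle+\gamma^2\|A^*Ex\|^2\\
&\le\|x-z\|^2-c\|Ex\|^2.
\end{aligned} \tag{3.6}$$

Together with $\|UVx-z\|^2\le\|Vx-z\|^2-\alpha\|UVx-Vx\|^2$, this gives (a).

Suppose that $r(u_j)\to0$ and $UVu_j\rightharpoonup p$. Since $UVu_j-Vu_j\to0$, we have $Vu_j\rightharpoonup p$, and demiclosedness of $I-U$ gives $p\in Fix(U)$. Since $Eu_j\to0$, we also have $u_j=Vu_j-\gamma A^*Eu_j\rightharpoonup p$. Thus $Au_j\rightharpoonup Ap$ and $(T-I)Au_j\to0$, and demiclosedness of $I-T$ gives $Ap\in Fix(T)$. This proves (b). □

**Corollary 3.5** [15, Corollary 3.5] *Theorem 3.4 also holds for a $\beta$-demicontractive $U$ with $I-U$ demiclosed at zero, provided that $U$ is replaced in (3.5) by $U_\lambda$, where $0<\lambda<1-\beta$.*

*Proof* By the proof of Corollary 3.3, Theorem 3.4 applies to $U_\lambda$, with the same set $\Gamma$. □

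For completeness, we also derive the variant [15, Theorem 3.7], in which the whole composition is relaxed. The reduction is Thong's. One sign in the printed range of $\lambda$ has to be corrected, as we explain after the proof.

**Theorem 3.6** *Let $S:H_1\to H_1$ be $\beta$-demicontractive and $T:H_2\to H_2$ be $\mu$-demicontractive. Let $A:H_1\to H_2$ be bounded and linear with $L=\|A^*A\|$, and let $f:H_1\to H_1$ be a contraction. Put $V=I+\gamma A^*(T-I)A$. Assume that $\Gamma:=Fix(S)\cap A^{-1}(Fix(T))$ is nonempty, that $I-SV$ is demiclosed at zero, and that*

*(i) $0<\gamma L<1-\mu$ and $\beta<\sigma:=(1-\mu-\gamma L)/(\gamma L)$;*

*(ii) $0<\lambda<1-\theta$, where $\theta:=\sigma\beta/(\sigma-\beta)$;*

*(iii) $\{\alpha_n\}$ satisfies (1.2).*

*Then, for every $x_0\in H_1$, the sequence (3.1) with $W=(SV)_\lambda$ converges strongly to the point $q=P_\Gamma f(q)$.*

*Proof* Keep the notation $E$ and $c$ from Theorem 3.4. For $x\in H_1$, put $g=Vx-x$ and $h=SVx-x$. Then $\sigma\|g\|^2\le c\|Ex\|^2$. For $z\in\Gamma$, demicontractivity of $S$ and (3.6) give

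$$\begin{aligned}
\|SVx-z\|^2-\|x-z\|^2&\le\beta\|h-g\|^2-\sigma\|g\|^2\\
&=\theta\|h\|^2-(\sigma-\beta)\Big\|g+\frac{\beta}{\sigma-\beta}h\Big\|^2.
\end{aligned}$$

If $SVx=x$, this forces $g=0$. Then $Sx=x$, and $Ex=0$ by (3.6), so $x\in\Gamma$. The inclusion $\Gamma\subset Fix(SV)$ is immediate. Hence $Fix(SV)=\Gamma$, and the display shows that $SV$ is $\theta$-demicontractive. Corollary 3.3 applies. □

The statement in [15] has $\sigma+\beta$ in the denominator of $\theta$, whereas its proof uses $\sigma-\beta$. The printed range is too large. On $\mathbb R$, take $A=T=I$, $S=-3I$, $\mu=0$ and $\beta=\gamma=1/2$, so that $\sigma=1$ and the printed range admits $\lambda=3/5$. With $f=0$, $\alpha_n=1/(n+2)$ and $x_0=1$, the iterates are $x_n=(-7/5)^n/(n+1)$, which diverge. This misprint does not affect Theorems 3.1 and 3.4 of [15].

## 4. The split common null point problem

Let $B_i:H_i\to2^{H_i}$, $i=1,2$, be maximal monotone, and let $A:H_1\to H_2$ be bounded and linear. The split common null point problem asks for a point of

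$$\Omega:=\{x\in H_1: 0\in B_1x\ \text{ and }\ 0\in B_2(Ax)\}.$$

Fix $\lambda>0$. We use the following standard facts [4]. The resolvent $J_i:=(I+\lambda B_i)^{-1}$ is single-valued and defined on all of $H_i$, and its fixed points are the zeros of $B_i$. It is firmly nonexpansive, that is,

$$\|J_ix-J_iy\|^2\le\|x-y\|^2-\|(I-J_i)x-(I-J_i)y\|^2\quad\forall x,y\in H_i, \tag{4.1}$$

and $I-J_i$ is demiclosed at zero.

**Corollary 4.1** [15, Theorem 5.1] *Assume that $\Omega\ne\emptyset$, $\gamma>0$ and $\gamma\|A^*A\|<1$. Let $f:H_1\to H_1$ be a contraction, and let $\{\alpha_n\}$ satisfy (1.2). Then, for every $x_0\in H_1$, the sequence*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J_1(I+\gamma A^*(J_2-I)A)x_n$$

*converges strongly to the point $q=P_\Omega f(q)$.*

*Proof* Taking $y\in Fix(J_i)$ in (4.1) shows that $J_1$ is $1$-strongly quasi-nonexpansive and $J_2$ is $0$-demicontractive. Apply Theorem 3.4 with $U=J_1$ and $T=J_2$. □

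## References

[1] Aoyama, K., Kohsaka, F.: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, 17 (2014)

[2] Barros, P., Guigues, V., Behling, R., Santos, L.-R.: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)

[3] Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248–264 (2001)

[4] Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)

[5] Byrne, C.: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441–453 (2002)

[6] Censor, Y., Segal, A.: The split common fixed point problem for directed operators. J. Convex Anal. **16**, 587–600 (2009)

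[7] Ehrling, G.: On a type of eigenvalue problems for certain elliptic differential operators. Math. Scand. **2**, 267–285 (1954)

[8] Ferreira, F., Leuştean, L., Pinto, P.: On the removal of weak compactness arguments in proof mining. Adv. Math. **354**, 106728 (2019)

[9] Maingé, P.E.: A hybrid extragradient-viscosity method for monotone operators and fixed point problems. SIAM J. Control Optim. **47**, 1499–1515 (2008)

[10] Maingé, P.E.: The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces. Comput. Math. Appl. **59**, 74–79 (2010)

[11] Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)

[12] Moudafi, A.: The split common fixed-point problem for demicontractive mappings. Inverse Probl. **26**, 055007 (2010)

[13] Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)

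[14] Sulaver, E.: Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454 (2026)

[15] Thong, D.V.: Viscosity approximation methods for solving fixed-point problems and split common fixed-point problems. J. Fixed Point Theory Appl. **19**, 1481–1499 (2017)

[16] Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
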